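# Inventory Balancing with Few Known Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the allocation model of Cheung, Ma, Simchi-Levi and Wang, customers arrive in adversarial order with contexts from a known finite set, and an action may consume several resources. With large capacities, inventory balancing earns a $1-1/e$ fraction of the LP benchmark. The usual proof that no algorithm earns more than $1-1/e+\epsilon$ draws on $2^{\Theta(1/\epsilon)}$ possible contexts. We ask how far the ratio can be improved when there are only $K$ contexts and all consumption probabilities are known in advance.

We show that the optimal large-capacity ratio is $1-1/e+K^{-\Theta(1)}$. Our main result is an example that holds every algorithm to $1-1/e+\epsilon$ with $\mathrm{poly}(1/\epsilon)$ resources and known contexts. It uses exponentially many multi-resource actions. For unweighted matching we give a different example, with $\exp(O(\log^2(1/\epsilon)/\log\log(1/\epsilon)))$ known contexts. In the other direction, a look-ahead version of inventory balancing attains $1-1/e+1/(700K)$ as capacities grow.

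## 1. Introduction

An online platform that sells limited inventory usually sorts its customers into a moderate number of segments. With enough data it can learn how each segment responds to each offer. It may still be unable to predict how many customers of each segment will come, or in what order.

Cheung et al. (2022) show that inventory balancing can be combined with online learning in this setting. For large capacities their algorithm earns $1-1/e$ times the benchmark, less a regret term. To show that the constant is tight, they use an upper-triangular graph whose $n$ resources are secretly permuted. Every nonempty subset of the resources is a possible context in that instance, and the ratio exceeds $1-1/e$ by $\Theta(1/n)$.

For a platform with $K$ known segments, that instance only limits the improvement to $O(1/\log K)$. This leaves the following question: *How much better than $1-1/e$ can a platform do once it knows everything about its $K$ customer segments except their arrivals?*

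### 1.1 Description of Model and Contributions

Resources have fixed capacities and rewards. Each customer reveals one of $K$ contexts, the platform takes an action, and a random set of resources is consumed. The platform knows the consumption probabilities of every context, including those that have not yet appeared. Write $\Gamma=1-1/e$, and let $c_K$ be the optimal competitive ratio in the large-capacity limit.

**Polynomially many known contexts force $1-1/e$.** We prove that $c_K\le\Gamma+K^{-1/C}$ for an absolute constant $C$ and all large $K$ (Theorem 3). The difficulty is that one context must serve many histories, and an action intended for one history may be too profitable in another. We attach a *password* to the actions: extra inventory that has value only when the history matches. The constant $C$ from our proof is enormous, and the action set is exponentially large.

**Quasi-polynomially many suffice for matching.** For unweighted matching with deterministic outcomes, the ratio is at most $\Gamma+\exp(-\Omega(\sqrt{\log K\log\log K}))$ (Theorem 2). The possible improvement is therefore smaller than every power of $1/\log K$.

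**An inverse-polynomial improvement is always available.** A look-ahead version of inventory balancing gives $c_K\ge\Gamma+1/(700K)$ (Theorem 1), so $c_K=\Gamma+K^{-\Theta(1)}$. This improvement survives learning, at the cost of a regret term (Corollary 1).

### 1.2 Roadmap

Section 2 gives the model and Section 3 the algorithm. Section 4 presents the two examples. The proofs are in the appendices.

### 1.3 Literature Review

Table 1 places our results. We know of no earlier upper bound better than $O(1/\log K)$ for known contexts.

*Table 1. Improvement over $1-1/e$ with $K$ known contexts and large capacities.*

| | Upper-triangular bound | Our upper bound | Our algorithm |
|---|---|---|---|
| Matching | $O(1/\log K)$ | $e^{-\Omega(\sqrt{\log K\log\log K})}$ | $\Omega(1/K)$ |
| General actions | $O(1/\log K)$ | $K^{-\Omega(1)}$ | $\Omega(1/K)$ |

**Competitive analysis.** The ratio $1-1/e$ and the upper-triangular instance go back to Karp et al. (1990). Kalyanasundaram and Pruhs (2000) and Mehta et al. (2007) treat large capacities. We use the potential function of Mehta et al. and the primal-dual accounting of Buchbinder et al. (2007).

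Feng and Niazadeh (2022) obtain the optimal ratio $1-(1-1/K)^K$ for $K$ batches, and their convex programs inspired our look-ahead. Their algorithm sees a whole batch at once but does not know future neighborhoods. Our contexts are known in advance and interleave arbitrarily.

**Restricted families of requests.** A known type graph allows a constant improvement under known i.i.d. arrivals (Feldman et al. 2009). A known family with adversarial requests is the standard setting of online set cover (Alon et al. 2009). Feng et al. (2026) show that interval neighborhoods force $1-1/e$, by replacing each resource with many copies.

**Combinatorial designs.** Our matching example uses the designs of Nisan and Wigderson (1994), in the weak form of Raz et al. (2002), whose existence argument we repeat. Kapralov (2013) uses nearly orthogonal directions in a similar spirit for a streaming lower bound. Our passwords store the history in dyadic blocks, as in the logarithmic method of Bentley and Saxe (1980).

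## 2. Model Formulation

We use the model of Cheung et al. (2022). Resource $i\in[n]$ has capacity $b_i$ and reward $r_i\in(0,1]$. There are at most $K$ contexts and a finite action set $\mathcal A$, which includes an action that consumes nothing.

**Dynamics.** An oblivious adversary chooses $T$ and the contexts $x^1,\dots,x^T$. At time $t$ the platform sees $x^t$, takes an action $a^t$, and observes an outcome $\mathbf y^t\in\{0,1\}^n$. The outcome is drawn afresh from a distribution depending on $(x^t,a^t)$, with marginals $p_{x^t,a^t,i}$.

**Objective.** The platform earns $\mathsf{ALG}=\sum_i r_i\min\{b_i,\sum_t\mathbf y_i^t\}$. Call $B_i=r_ib_i$ the *mass* of resource $i$, and call $(r_ip_{x,a,i})_i$ the *bundle* of $(x,a)$. The *menu* $Y_x$ is the set of bundles of context $x$. With $|y|=\sum_iy_i$, the LP benchmark is
$$\mathsf{OPT}=\max\Big\{\sum_t|y^t| :\ y^t\in\operatorname{conv}Y_{x^t},\ \sum_ty^t\le B\Big\}.$$

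**Competitive ratio.** The ratio of an instance is the supremum of the $\alpha$ for which some algorithm that knows the instance has $\mathbb E[\mathsf{ALG}]\ge\alpha\,\mathsf{OPT}$ on every sequence. Take the infimum over instances with at most $K$ contexts and $b_{\min}=\min_i b_i\ge b$. Then $c_K$ is the limit as $b\to\infty$.

**Matching.** In a matching instance all rewards are 1, a context is a set of resources, and an action consumes one chosen member of that set with certainty. This is a special case of the customer-segmentation application of Cheung et al.

## 3. Online Allocation Algorithm

Let $\phi(u)=\max\{1-e^{u-1},0\}$, and define the concave potential
$$F(L)=\sum_iB_i\int_0^{L_i/B_i}\phi(u)\,du .$$
The algorithm maintains a vector $L$ of expected loads, initially zero. When a context $x$ arrives for the $k$-th time, it does the following.

1. Choose $y\in\operatorname{conv}Y_x$ to maximize $kF(L+y)-(k-1)\langle\nabla F(L),y\rangle$.
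2. Play a random action whose expected bundle is $y$, and replace $L$ by $L+y$.

For $k=1$ this is ordinary inventory balancing. For larger $k$ the curvature of $F$ is magnified, as though about $k$ more such customers were expected.

**Theorem 1.** *With known probabilities and at most $K$ contexts, the algorithm satisfies*
$$\mathbb E[\mathsf{ALG}]\ge\big(1-b_{\min}^{-1/2}\big)\Big(\Gamma+\frac1{700K}\Big)\mathsf{OPT}.$$

**Corollary 1.** *With unknown probabilities, at most $K$ contexts and known $T$, an optimistic version satisfies*
$$\mathbb E[\mathsf{ALG}]\ge\Big(\Gamma+\frac1{700K}\Big)\mathsf{OPT}-O\Big(n\sqrt{K|\mathcal A|T\ln(3nK|\mathcal A|T)}\Big).$$

Both are proved in Appendix A.

## 4. Limits on the Improvement

### 4.1 Schedules and Prices

A *schedule* consists of masses $B_i>0$, finite menus $Y_x\subset\mathbb R_+^n$ containing $0$, and a finite random experiment that runs in stages. Stage $k$ sends a *volume* $\nu_k(x)\ge0$ of each context and then makes further random draws. Volumes depend only on earlier draws. The experiment ends with a set $S$ of *survivors*.

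The *level* $s_i$ of resource $i$ in stage $k$ is the probability that $i\in S$, given the earlier draws. The *value* of a bundle $y$ is $\sum_iy_i(1-s_i)$. The *price* $\theta_k(x)$ is the largest value of a bundle in $Y_x$. Define
$$U=\sum_iB_i\Pr[i\in S]+\mathbb E\sum_{k,x}\nu_k(x)\theta_k(x).$$
Let $V$ be the expectation of the hindsight maximum of $\sum_{k,x}\nu_k(x)|y_{k,x}|$, taken over $y_{k,x}\in\operatorname{conv}Y_x$ with $\sum_{k,x}\nu_k(x)y_{k,x}\le B$.

**Lemma 1.** *A schedule determines rewards, probabilities and a constant $\kappa>0$, on the same resources and contexts, with the following property. For every common capacity $b$ there is a distribution over sequences of length $O(b)$ such that $\mathbb E[\mathsf{OPT}]\ge\kappa bV-O(1)$, and $\mathbb E[\mathsf{ALG}]\le\kappa bU$ for every algorithm. The hidden constants depend only on the schedule.*

In both examples, every resource undergoes $m$ *steps* unless it is killed first. Each step kills it with conditional probability $1/m$, and the survivors are the resources that are never killed. Put
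$$\beta=1-1/m,\qquad u_j=\beta^{m-j}.$$
A live resource has level $u_j$ after $j$ steps, and a dead one has level 0. A final stage sends, for each survivor $i$, volume $B_i$ of a context with menu $\{0,\mathbf e_i\}$. That stage has price zero. We will use
$$\frac1m\sum_{j=0}^{m-1}\beta^j(1-u_j)=1-2u_0,\qquad 1-u_0\le\Gamma+\frac1m. \tag{1}$$

### 4.2 Matching

**Theorem 2.** *For every sufficiently small $\epsilon>0$ there is a matching instance with*
$$\exp\Big(O\Big(\frac{\log^2(1/\epsilon)}{\log\log(1/\epsilon)}\Big)\Big)$$
*resources and contexts that has the following property. For every sufficiently large common capacity $b$, there is a distribution over sequences with $\mathbb E[\mathsf{OPT}]=\Theta(b)$ on which every algorithm, even one that knows the instance, has $\mathbb E[\mathsf{ALG}]\le(\Gamma+\epsilon)\mathbb E[\mathsf{OPT}]$.*

The resources are the points of a Boolean cube. Step $j$ kills points according to their coordinates in a small set $W_j$. Its contexts are the live parts of the subcubes in which only $W_j$ varies. The sets $W_j$ overlap little, so an earlier step rarely touches such a subcube, and the live part has a short description. The proof is in Appendix B.

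### 4.3 General Actions

**Theorem 3.** *There is an absolute constant $C$ such that, for every sufficiently small $\epsilon>0$, some instance with multi-resource actions and at most $\epsilon^{-C}$ resources and contexts has the property stated in Theorem 2.*

**Corollary 2.** *For all large $K$, $\ \Gamma+1/(700K)\le c_K\le\Gamma+K^{-1/C}$.*

The menu of a context will contain the bundles that the benchmark needs under every history in which that context is sent. A bundle intended for history $H$ may touch resources that are dead under the true history $H'$, which raises its value. To offset this, the bundle also contains password resources. These have a low level under $H$, but enough of them have level 1 under $H'$.

Passwords are themselves inventory, and the algorithm must be held to $1-1/e$ on them too. The construction is therefore recursive. We describe it here and analyze it in Appendix C.

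Let $h=2^{24}$ and $\delta=1/h$. Let $m$ be a sufficiently large power of two, let $\eta=m^{-1/4}$, and let $Z=\mathbb F_m^2$ be the affine plane. Hidden constants may depend on $h$.

**Rounds.** Fix an ordering of the $m$ slopes. A *round* acts on resources labeled by points of $Z$. Its $j$-th step draws a uniform intercept in $\mathbb F_m$ and kills the resources on the line with that intercept and the $j$-th slope. Lines of different steps meet in exactly one point.

A round $R$ has $\ell_R<m$ steps, which evenly divide a time interval of length $\tau_R$. Each intercept is drawn at the end of its step. The round has a deterministic *nominal mass* $\mu_R$, which approximates the mass it acts on, and a *rate*
$$w_R=\frac{\mu_R\ell_R}{m\tau_R}.$$
For a step $\sigma$ of $R$ we also write $w_\sigma=w_R$.

**Jobs.** A *job* takes disjoint sets of live resources, called *cells*, and completes their $m$ steps. All its resources have already undergone the same number $j_0\in\{0,m/32\}$ of steps. The mass of each cell is spread evenly over labels $(z_1,\dots,z_h)\in Z^h$.

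The job runs $(m-j_0)/(\delta m)$ *main rounds* in turn. Main round $r$ has $\delta m$ steps, acts on $z_r$ in all cells at once, and has its own clock $[0,1)$. Its nominal mass is $\beta^{(r-1)\delta m}$ times that of the job. A *node* of this round is the part of a cell with given $z_1,\dots,z_{r-1}$. A node is *live* if its cell belongs to the job and it survived the earlier rounds.

The schedule runs one root job, with $j_0=0$ and nominal mass 1. It has a single cell of mass 1, with one resource per label.

**Passwords.** Fix a main round of nominal mass $\mu$. Write $I^-$ and $I^+$ for the left and right halves of a dyadic interval $I\subseteq[0,1)$. Each such $I$ has a *candidate password* $P_I$, which is a round of $m/32$ steps running during $I^+$. If $|I|=2^{-d}$, and $k(I)\le d$ counts the dyadic intervals $J$ with $I\subseteq J^+$, its nominal mass is
$$\mu_{P_I}=64\,\delta^2\,(5/4)^{k(I)}\,4^{-d}\,\mu. \tag{2}$$
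The candidate is *built* if $\mu_{P_I}\ge1/m$. If an interval's password is built, so are those of its ancestors.

A built password $P=P_I$ *records* every step in $I^-$ that belongs to the main round or to a password $P_J$ with $I\subseteq J^+$. It has its own resources, labeled
$$(\sigma,q,f,\zeta,z_0,z_1,\dots,z_h).$$
Here $\sigma$ is a recorded step, $q\in\mathbb F_2^{\log_2m}$, $f\in\mathbb F_2$, each $z_l$ lies in $Z$, and $\zeta\in Z^h$ is the *location*. These resources have total mass $2\mu_P/u_0$. It is divided among the steps $\sigma$ in proportion to $w_\sigma$, and evenly over the other labels.

At the midpoint of $I$, the intercept $a_\sigma$ of every recorded step is known. Regard it as a binary vector. A resource is a *laggard* if $f=\langle a_\sigma,q\rangle$ over $\mathbb F_2$, and a *leader* otherwise. Thus the laggards spell out Hadamard encodings of the intercepts. The resources are processed as follows.

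1. The clock is paused while a job runs on the leaders. Its cells are indexed by $(\sigma,q,f)$, its labels are the locations $\zeta$, and its nominal mass is $\mu_P/u_0$. A location that survives is called *open*. Leaders at open locations now have level 1.
2. The clock resumes. During $I^+$, the round $P$ acts on the coordinate $z_0$ of the laggards at open locations.
3. After the main round ends, two more jobs run, with labels $(z_1,\dots,z_h)$.
   - The first takes the laggards at locations that are not open. It has cells $(\sigma,q,f,\zeta)$ and nominal mass $(1-u_0)\mu_P/u_0$.
   - The second takes the laggards that survived $P$. It has cells $(\sigma,q,f,\zeta,z_0)$, $j_0=m/32$, and nominal mass $\beta^{m/32}\mu_P$.

**Lemma 2.** *(a) At most $m$ passwords are built, and each has $3^d\le m$. The unbuilt candidates of all main rounds have total nominal mass at most $\eta$.*

*(b) Suppose that $P_I$ is built, or that $I$ is a maximal interval whose password is unbuilt. Then the steps that $P_I$ records, or would record, satisfy $\sum_\sigma w_\sigma/m=w_{P_I}/8$.*

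**Arrivals.** Cut the clock of each main round into $m^2$ equal *slots*, which are the stages of the schedule. The *active* rounds in a slot are that main round and those of its built passwords that are running. By Lemma 2, every step is a union of slots, and at most $\log_2m$ passwords are active.

A context will name one open location for each active password. There are too many such tuples, so we fix a short list of them.

**Lemma 3.** *For each $k\le\log_2m$ there is a list of $m^{O(1)}$ tuples in $(Z^h)^k$ with the following property. Let $G_1,\dots,G_k\subseteq Z^h$ each have density at least $1/4$. Then some listed tuple lies in $G_1\times\dots\times G_k$. Among those that do, each $\zeta\in G_l$ occupies position $l$ with frequency $(1\pm\eta)/|G_l|$.*

Call a history *regular* if, for every round and every $j$ up to the number of its completed steps, each line of the $(j+1)$-st slope has $(1\pm\eta)\beta^jm$ points left after $j$ steps. Once the history is irregular, the slots send nothing, although the draws continue.

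Otherwise a slot sends total volume $1/m^2$. A context is specified by a job, a main round, a slot, a node, and an entry of the list. The volume is divided among the live nodes in proportion to their mass, and then equally among the listed tuples whose locations are all open.

**Menus.** Take a history under which a context is sent, and choose a line of the current slope in each active round. Form a bundle with one component for each active round:

- For the main round $R$, spread $w_R$ over the resources of the named node whose $z_r$ lies on the chosen line.
- For a password $P$, spread $w_P$ over its laggards at the named location whose $z_0$ lies on the chosen line.

In both cases spread in proportion to mass, and then set the coordinates of dead resources to zero. The menu consists of $0$ and all bundles obtained in this way, over all such histories and all choices of lines. It is fixed before the process starts.

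**Lemma 4.** *Suppose a context is sent in a slot contained in $I$, where $I$ is a maximal interval whose password is unbuilt. For each active round $R$, let $j_R$ be its number of completed steps and $s_R$ the level of its live resources. Then the price of the context is at most*
$$(1+\eta)\sum_{R\text{ active}}\beta^{j_R}w_R(1-s_R)+\frac{w_{P_I}}4 .$$

The first term bounds the value of the bundles intended for the true history. So the bundles intended for all other histories add only the last term.

## 5. Conclusion

With $K$ known contexts and large capacities, the ratio $1-1/e$ can be improved by an inverse polynomial in $K$, and with general actions by no more. We have not determined the exponent.

For matching, the improvement lies between $\Omega(1/K)$ and $\exp(-\Omega(\sqrt{\log K\log\log K}))$, and this gap remains open. Our passwords need actions that consume several resources, so they do not apply there.

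## References

Alon N, Awerbuch B, Azar Y, Buchbinder N, Naor J (2009) The online set cover problem. *SIAM J. Comput.* 39(2).

Bentley JL, Saxe JB (1980) Decomposable searching problems I. *J. Algorithms* 1(4).

Buchbinder N, Jain K, Naor J (2007) Online primal-dual algorithms for maximizing ad-auctions revenue. *ESA*.

Cheung WC, Ma W, Simchi-Levi D, Wang X (2022) Inventory balancing with online learning. *Management Sci.* 68(3). arXiv:1810.05640.

Feldman J, Mehta A, Mirrokni V, Muthukrishnan S (2009) Online stochastic matching: Beating $1-1/e$. *FOCS*.

Feng Y, Niazadeh R (2022) Batching and optimal multi-stage bipartite allocations. arXiv:2211.16581.

Feng Y, Tang ZG, Wang K, Wu X (2026) Online matching in convex bipartite graphs. arXiv:2609.05057.

Kalyanasundaram B, Pruhs K (2000) An optimal deterministic algorithm for online $b$-matching. *Theoret. Comput. Sci.* 233.

Kapralov M (2013) Better bounds for matchings in the streaming model. *SODA*.

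Karp RM, Vazirani UV, Vazirani VV (1990) An optimal algorithm for on-line bipartite matching. *STOC*.

Mehta A, Saberi A, Vazirani U, Vazirani V (2007) AdWords and generalized online matching. *J. ACM* 54(5).

Nisan N, Wigderson A (1994) Hardness vs randomness. *J. Comput. System Sci.* 49(2).

Raz R, Reingold O, Vadhan S (2002) Extracting all the randomness and reducing the error in Trevisan's extractors. *J. Comput. System Sci.* 65(1).

## Appendix A: Proofs for Section 3

### A.1 Proof of Theorem 1

Assume $\mathsf{OPT}>0$. Let context $x$ arrive $N_x$ times, and let $y_x^*$ be its average bundle in an optimal LP solution. Then $Q=\sum_xN_xy_x^*$ satisfies $Q\le B$ and $|Q|=\mathsf{OPT}$.

Write $f_i=\min\{L_i/B_i,1\}$. At the end of the horizon, put
$$g=\nabla F(L),\qquad A=\sum_iB_if_i,\qquad D=A-\Gamma\,\mathsf{OPT}.$$
Integrating $\phi$ gives $A=F(L)+\sum_iB_i(\Gamma-g_i)$. Also $\Gamma-g_i=e^{f_i-1}-1/e\ge f_i/e$. Hence
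$$D\ge D_1+\frac1e\sum_i(B_i-Q_i)f_i,\qquad\text{where } D_1=F(L)-\langle g,Q\rangle. \tag{3}$$

**One arrival.** Consider the $k$-th arrival of $x$. Let $y$ be the chosen bundle, let $g_k^-$ and $g_k^+$ be the gradients before and after the update, and let $\Delta_{x,k,i}$ be the increase in $f_i$. Put $G=kg_k^+-(k-1)g_k^-$. Optimality of $y$ gives $\langle G,y\rangle\ge\langle G,y_x^*\rangle$.

Since $\phi'\le-1/e$ on $(0,1)$, the increase $\Delta F_{x,k}$ in the potential satisfies
$$\Delta F_{x,k}-\langle G,y\rangle=\big(\Delta F_{x,k}-\langle g_k^+,y\rangle\big)+(k-1)\langle g_k^--g_k^+,y\rangle\ge\frac{k-1/2}{e}\sum_iB_i\Delta_{x,k,i}^2.$$
Gradients decrease over time, so $g_k^-\le g_{k-1}^+$ for $k\ge2$. Therefore
$$\Delta F_{x,k}\ge\big\langle kg_k^+-(k-1)g_{k-1}^+,\,y_x^*\big\rangle+\frac k{2e}\sum_iB_i\Delta_{x,k,i}^2. \tag{4}$$

**All arrivals.** The first term in (4) telescopes over $k$, and $g_{N_x}^+\ge g$. Thus
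$$D_1\ge\frac1{2e}\sum_{x,k,i}kB_i\Delta_{x,k,i}^2\ge0. \tag{5}$$
In particular $D\ge0$, and concavity gives $F(L)\ge A/e\ge\Gamma\,\mathsf{OPT}/e$.

**Early and late arrivals.** Call an arrival *late* if $k>N_x/5$, and *early* otherwise. Split $F(L)=F_{\rm early}+F_{\rm late}$ accordingly. Summing (4) over late arrivals and using $\phi\le\Gamma$ gives $F_{\rm late}\ge\langle g,Q\rangle-\Gamma\,\mathsf{OPT}/5$. So
$$F_{\rm early}\le D+\Gamma\,\mathsf{OPT}/5.$$

Let $v_i\le f_i$ be the total increase in $f_i$ at late arrivals. The sum of $1/k$ over late arrivals is at most $K(1+\ln5)<3K$. By Cauchy–Schwarz and (5), $\sum_iB_iv_i^2\le6eKD$. By (3) and Cauchy–Schwarz again,
$$\frac{F_{\rm late}}\Gamma\le\sum_i(B_i-Q_i)f_i+\sum_iQ_iv_i\le eD+\sqrt{6eKD\cdot\mathsf{OPT}}.$$
With $\xi=D/\mathsf{OPT}$, these bounds combine to give
$$\frac1e-\frac15\le\Big(\frac1\Gamma+e\Big)\xi+\sqrt{6eK\xi}.$$
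The left side exceeds $0.167$. If $\xi<1/(700K)$, the right side is below $0.16$. Hence $A\ge(\Gamma+1/(700K))\mathsf{OPT}$.

**Rounding.** The chosen bundles are determined by the arrival sequence. So $X_i=\sum_t\mathbf y_i^t$ is a sum of independent Bernoulli variables with mean $\lambda=L_i/r_i$. If $\lambda\le b_i$, then
$$\mathbb E(X_i-b_i)^+\le\tfrac12\Big(\sqrt{\lambda+(b_i-\lambda)^2}-(b_i-\lambda)\Big)\le\frac{\lambda}{\sqrt{b_i}}.$$
If $\lambda>b_i$, first thin the variables so that their sum has mean $b_i$. In both cases $\mathbb E\min\{X_i,b_i\}\ge(1-b_i^{-1/2})\min\{\lambda,b_i\}$. ∎

### A.2 Proof of Corollary 1

Let $\Lambda=\ln(3nK|\mathcal A|T)$. A pair $(x,a)$ that has been played $M$ times gets the radius $\sqrt{\Lambda/\max\{M,1\}}$, and its empirical means are zero if $M=0$. By Hoeffding's inequality, all empirical means stay within their radii with probability at least $1-1/T$.

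Form optimistic bundles by adding the radii to the empirical means. Replace $\operatorname{conv}Y_x$ by the set of nonnegative vectors dominated by a mixture of optimistic bundles, and play that mixture. On the good event this set contains $y_x^*$, so the bound on $A$ in Appendix A.1 still holds.

Now $\mathsf{ALG}\ge A-\sum_i(L_i-r_iX_i)^+$. On the good event, $L_i/r_i-X_i$ is at most twice the sum of the conditionally expected radii played, plus a martingale of variance at most $T$. The radii played sum to at most $3\sqrt{\Lambda K|\mathcal A|T}$. The bad event costs at most $\mathsf{OPT}/T\le n$. ∎

## Appendix B: Proofs for Sections 4.1 and 4.2

### B.1 Proof of Lemma 1

Let $\kappa=1/\max_iB_i$ and $r_i=\kappa B_i$. Turn each $y\in Y_x$ into an action that consumes each resource $i$ independently with probability $y_i/(NB_i)$. Here $N$ is chosen so that all these numbers are at most 1. Pad the menus with null actions to obtain a common action set. In stage $k$, send $\lfloor Nb\,\nu_k(x)\rfloor$ customers of context $x$.

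The hindsight solution of the schedule is LP-feasible, and rounding the counts down loses $O(1)$. This gives the bound on $\mathbb E[\mathsf{OPT}]$. For any algorithm,
$$\mathsf{ALG}\le\sum_{i\in S}r_ib+\sum_t\sum_{i\notin S}r_i\mathbf y_i^t.$$
Given the draws before stage $k$, the actions and outcomes in that stage are independent of $S$. So a customer of context $x$ adds at most $\kappa\theta_k(x)/N$ to the second sum in conditional expectation. Summing gives $\mathbb E[\mathsf{ALG}]\le\kappa bU$. ∎

If all masses are 1 and the nonzero bundles are standard basis vectors, then $N=1$ yields a matching instance.

### B.2 Proof of Theorem 2

Let $m$ be a large power of two. Put $k=3\log_2m$, $g=\lceil2k/\ln k\rceil$ and $d=kg$.

**The design.** Split $[d]$ into $k$ blocks of size $g$. A *transversal* takes one element from each block. For a fixed transversal $W'$ and a uniformly random one $W$,
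$$\mathbb E\,2^{|W\cap W'|}=(1+1/g)^k\le\sqrt k.$$
We can therefore choose transversals $W_1,\dots,W_m$ one at a time so that
$$\sum_{i<j}2^{|W_i\cap W_j|}\le m\sqrt k\quad\text{for all }j. \tag{6}$$

**The schedule.** The resources are the points of $\{0,1\}^d$, each of mass 1. Step $j$ marks each pattern in $\{0,1\}^{W_j}$ independently with probability $1/m$. It kills the points whose restriction to $W_j$ is marked.

A *$j$-fiber* is a set of $2^k$ points that agree outside $W_j$. Its points have exactly $2^{|W_i\cap W_j|}$ distinct restrictions to $W_i$. By (6), its live part before step $j$ is determined by the marks on at most $m\sqrt k$ earlier patterns. Call the fiber *simple* if at most $\lambda=\lceil3k/\ln k\rceil$ of these are marked. For large $m$, a fiber fails to be simple with probability at most
$$(e\sqrt k/\lambda)^\lambda\le k^{-\lambda/3}\le e^{-k}\le1/m.$$

Just before step $j$, send the live part $E$ of each simple $j$-fiber as a context, with volume $|E|/m$. Including the final singletons, the number of contexts that can ever be sent is at most
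$$2^d+m2^d(m\sqrt k+1)^\lambda=\exp\big(O(k^2/\log k)\big).$$

**The algorithm's reward.** After $j$ steps, the next stage has price $1-u_j$ and expected volume at most $2^d\beta^j/m$. By (1), $U\le2^d(1-u_0)$.

**The benchmark.** Use the volume of $E$ to fill the points of $E$ that die in the next step. The points of a $j$-fiber have distinct restrictions to $W_j$, so the number that die is binomial with mean $|E|/m$. The expected mass that dies unfilled is thus at most $\sqrt{2^k/m}=m$ for a simple fiber.

Fibers that are not simple add at most $(1/m)(2^k/m)=m$ per fiber in expectation. There are $m2^{d-k}=2^d/m^2$ fibers over all steps, and the final stage fills every survivor. Hence $V\ge2^d(1-2/m)$.

So $U/V\le\Gamma+O(1/m)$. Take $m=\Theta(1/\epsilon)$ and apply Lemma 1. ∎

## Appendix C: Proofs for Section 4.3

### C.1 Proof of Lemma 2

(a) By (2), a candidate at depth $d$ has nominal mass at most $64\delta^23^{-d}\mu$. Since $\sum_d2^d3^{-3d/4}<9$, the candidates of one main round satisfy
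$$\sum_P\mu_P^{3/4}\le9\,(64\delta^2\mu)^{3/4}.$$

A built password $P$ has three jobs. Each has at most $h$ main rounds, of nominal mass at most $\mu_P/u_0\le4\mu_P$. The candidates $P'$ of these rounds therefore satisfy
$$\sum_{P'}\mu_{P'}^{3/4}\le27h\,(256\delta^2\mu_P)^{3/4}=1728\sqrt\delta\,\mu_P^{3/4}\le\tfrac12\mu_P^{3/4}.$$
The candidates of the root job likewise contribute at most $1/2$. Summing over generations gives $\sum_P\mu_P^{3/4}\le1$ over all candidates.

Hence at most $m^{3/4}$ passwords are built. Unbuilt candidates have $\mu_P\le\eta\,\mu_P^{3/4}$, so their total nominal mass is at most $\eta$. Every main round has $\mu\le4$, so a built password has $1/m\le256\delta^23^{-d}\le3^{-d}$.

(b) Here $d\le\log_3m+1$. All steps are dyadic intervals of length at most $1/(\delta m)$, which is at most $|I^-|$ for large $m$. So $I^-$ is a union of steps of each relevant round.

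The main round has rate $\delta\mu$ and has $\delta m2^{-d-1}$ steps in $I^-$. It contributes $\delta^2\mu2^{-d-1}$ to the sum.

By (2), $w_{P_J}=4\delta^2(5/4)^{k(J)}|J|\mu$. If $I\subseteq J^+$, then $P_J$ has $(m/32)|I|/|J|$ steps in $I^-$. It contributes $\frac14(5/4)^{k(J)}\delta^2\mu2^{-d-1}$. These intervals $J$ are nested and have $k(J)=0,\dots,k(I)-1$. The total is therefore
$$(5/4)^{k(I)}\delta^2\mu2^{-d-1}=w_{P_I}/8.\qquad∎$$

### C.2 Proof of Lemma 3

For $k=0$, take the empty tuple. Otherwise let $M=|Z^h|$ and $\gamma=\eta4^{-k}/(3M)$. Draw $\lceil kM/\gamma^2\rceil=m^{O(1)}$ independent uniform tuples.

There are at most $2^{kM}$ product sets in $(Z^h)^k$. By Hoeffding's inequality and a union bound, with positive probability each has empirical frequency within $\gamma$ of its density.

The set $G_1\times\dots\times G_k$ has density at least $4^{-k}/M$, and so does the set obtained by replacing $G_l$ with $\{\zeta\}$. Both frequencies thus have relative error at most $\eta/3$. Their ratio is $(1\pm\eta)/|G_l|$. ∎

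### C.3 Proof of Lemma 4

Let $H'$ be the true history. Let $y$ be a nonzero bundle in the menu, formed from a history $H$. The context is sent under both histories. So both are regular, and under both the named node is live and the named locations are open. The numbers $j_R$ and $s_R$ depend only on the slot.

Under $H$, the component of $y$ for round $R$ has total at most $(1+\eta)\beta^{j_R}w_R$ and lies on resources of level $s_R$. It remains to show that the value of $y$ rises by at most $w_{P_I}/4$ when $H$ is replaced by $H'$.

Under $H'$, a resource in the component for $R$ is in one of three states:

- it has the same level $s_R$;
- it has been killed in round $R$; or
- $R$ is a password and the resource is one of its leaders, so it has level 1.

Let $\Sigma$ be the set of completed steps of active rounds whose intercepts differ between $H$ and $H'$.

**Killed resources raise the value.** A point that is live under $H$ and dead under $H'$ lies on the line drawn under $H'$ at some step of $\Sigma$. That line meets the chosen line in one point, which carries at most $w_R/m$ of the component. So the total increase is at most $\sum_{\sigma\in\Sigma}w_\sigma/m$.

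**Leaders lower the value.** Suppose $\sigma\in\Sigma$ is recorded by an active password $P$. By Lemma 2(b), the resources labeled $\sigma$ carry $8w_\sigma/m$ of the component for $P$ before dead resources are removed. Three factors of $1/2$ apply.

- For each $q$, the fraction that remains after removal is at least $(1-\eta)\beta^{m/32}\ge1/2$.
- The two intercepts have different inner products with exactly half of the vectors $q$. For those $q$, the laggards under $H$ are leaders under $H'$.
- The level of these resources rises by $1-s_P\ge1-u_{m/32}\ge1/2$.

So the value falls by at least $w_\sigma/m$, which cancels the increase due to $\sigma$. Different steps $\sigma$ use disjoint resources, so these decreases add.

**Unrecorded steps.** Let $\sigma$ be a completed step of an active round $R$, lying outside $I$. Then $\sigma\subseteq J^-$ for some ancestor $J$ with $I\subseteq J^+$. The password $P_J$ is built and active. The lifetime of $R$ is a dyadic interval that meets both halves of $J$, so it contains $J$. Hence $P_J$ records $\sigma$.

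Only the steps inside $I$ remain. Each active round has equally many steps in the two halves of $I$. By Lemma 2(b), these steps contribute at most $2\cdot w_{P_I}/8$. ∎

### C.4 Proof of Theorem 3

**Size.** By Lemma 2 there are at most $3m+1$ jobs. Each has at most $h$ main rounds, and each of these has $m^2$ slots and $m^{O(1)}$ possible nodes. Each password has $m^{O(1)}$ resources. With Lemma 3, there are $m^{O(1)}$ resources and contexts. Let $W\ge1$ be the total mass.

**Regularity.** After $j$ steps of a round, the number of points left on a line of the next slope has mean $\beta^jm\ge m/4$. Changing one intercept changes this number by at most 1. By McDiarmid's inequality, a relative deviation above $\eta$ has probability at most $2e^{-\sqrt m/8}$. A union bound shows that the whole history is regular with probability at least $1-\eta$.

On a regular history, a round of $\ell$ steps leaves a fraction $(1\pm\eta)\beta^\ell$ of the plane. The open locations of a password therefore have density $(1\pm O(\eta))u_0\ge1/4$, so Lemma 3 applies.

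Let $M_R$ be the live mass on which round $R$ starts. It is determined by at most $2h+1$ earlier rounds, whatever the depth of the recursion. Hence $M_R=(1\pm O(\eta))\mu_R$ on a regular history.

**The benchmark.** On a regular history, use in each slot the bundles of the true history whose lines will be drawn at the ends of the current steps. A resource is then used only during the step that kills it.

Consider a resource $i$ that is killed in a main round $R$ and lies in a node of mass $M$. The chosen line carries mass $M/m$ of that node. So $i$ receives
$$\frac{\tau_R}{\ell_R}\cdot\frac M{M_R}\cdot\frac{w_RB_i}{M/m}=\frac{\mu_R}{M_R}B_i=(1\pm O(\eta))B_i.$$
For a password, the same calculation applies with the laggards at one open location in place of the node. Lemma 3 adds a factor $1\pm\eta$.

Scaling by $1-O(\eta)$ makes this allocation feasible, and the final stage fills the survivors. Thus $V\ge(1-O(\eta))W$.

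**The algorithm's reward.** Sum the bound of Lemma 4 over all slots, weighted by volume. Its last term contributes $|I|w_{P_I}/4\le\mu_{P_I}$ for each maximal unbuilt interval $I$. By Lemma 2(a), these contributions total at most $\eta$.

Its first term contributes $(1+\eta)\beta^{j_R}\mu_R(1-s_R)/m$ for each step of each round. Fix $j<m$, and add the quantities $\beta^{j_R}\mu_R$ over the steps with $s_R=u_j$. The root job gives $\beta^j$. A built password $P$ and its three jobs give
$$\beta^j\Big(\frac{\mu_P}{u_0}+\frac{(1-u_0)\mu_P}{u_0}+\mu_P\Big)=\beta^j\cdot\frac{2\mu_P}{u_0},$$
which is $\beta^j$ times the mass of its resources. The sum is therefore $\beta^jW$. By (1),
$$U\le u_0W+(1+\eta)(1-2u_0)W+\eta\le(\Gamma+O(\eta))W.$$

So $U/V\le\Gamma+O(m^{-1/4})$. Take $m=\Theta(\epsilon^{-4})$ and apply Lemma 1. Corollary 2 follows by setting $\epsilon=K^{-1/C}$ and using Theorem 1. ∎
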